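# Half a Markov Blanket Is Necessary and Sufficient for Distributed Parameter Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many variables must be observed together to learn a Markov random field from its marginals. For pairwise models of maximum degree $\Delta$ the answer is $\Delta/2+O(1)$, and it is exactly $\Delta/2+2$ when $\Delta$ is a multiple of four. At that order a fully distributed estimator learns each parameter at a cost independent of the size of the graph. One order lower, learning a single parameter takes polynomially many observations and is NP-hard.

## 1 Introduction

Markov random fields (MRFs) describe large networks of variables through local interactions. A distributed learner exploits this locality by working only with marginals over small sets of variables, which we call *windows*. The size of a window is the number of sensors that must be read together, and the tables to be stored and transmitted grow exponentially with it.

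The LAP algorithm of Mizrahi, Denil and de Freitas [1] recovers the potential of a clique from the marginal over its 1-neighbourhood. Their Strong LAP Condition [2] shrinks this window to one node and its Markov blanket. In a pairwise model of degree $\Delta$, the window size thus falls from $2\Delta$ to $\Delta+1$. The condition is only sufficient, and it leaves open how small the windows can be.

In this paper we show that the blanket never has to be observed whole. Consider an Ising model, and divide the neighbours of a node $j$ into two halves $L$ and $R$. For any function $g$ that does not involve $x_j$,

$$
\mathbb E\Big[\mathbf 1[x_j=-1]\,e^{2h_j+2\sum_{i\in L}J_{ij}x_i}\,g\Big]
=\mathbb E\Big[\mathbf 1[x_j=1]\,e^{-2\sum_{i\in R}J_{ij}x_i}\,g\Big].
$$

When $g$ depends on one variable, each side is a statistic of at most $\lceil\Delta/2\rceil+2$ variables. We prove that equations of this kind determine the parameters stably at every temperature, and that a simple iteration solves them.

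We then prove that the factor of one half cannot be improved. With smaller windows, the number of observations needed for one parameter grows as a power of the number of nodes, and no polynomial-time estimator exists unless $\mathrm{NP}=\mathrm{RP}$. The same construction answers, up to a constant factor, a question of Jayakumar *et al.* [3] on the lowest order of statistics from which Ising models can be learned efficiently.

## 2 Background

Let $\mathcal G=(\mathcal V,\mathcal E)$ have $M$ nodes and maximum degree $\Delta$. Each variable takes at most $K$ values, one of which is called $0$. We consider the Gibbs distribution

$$
p(x\mid\theta)=\frac1{Z(\theta)}\exp\Big(\sum_{c\in\mathcal C}\theta_c(x_c)\Big),
$$

where $\mathcal C$ is a system of non-empty cliques. As in [1, 2], the potentials are *normalised with respect to zero*: $\theta_c(x_c)=0$ whenever a coordinate of $x_c$ is $0$. Their remaining entries are the parameters, which lie in $[-\beta,\beta]$. The model is *pairwise* if $\mathcal C$ consists of the nodes and edges.

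Our lower bounds use Ising models, in which $x_j=\pm1$ and $p(x)\propto\exp(\sum_{ij\in\mathcal E}J_{ij}x_ix_j+\sum_jh_jx_j)$. The *width* of such a model is $\max_j(|h_j|+\sum_i|J_{ij}|)$. Its normalised potentials are bounded by four times its width.

### 2.1 Centralised estimation

Maximum likelihood uses only the clique marginals, so windows of size two identify a pairwise model. However, Montanari [4] and Bresler, Gamarnik and Shah [5] proved that computing parameters from sufficient statistics is intractable in general.

### 2.2 Distributed estimation

Local estimators avoid this obstacle by reading more than the sufficient statistics. Node-wise pseudo-likelihood [6], its consensus versions [7], interaction screening [8] and conditional LAP [2] all use the joint table of a node and its neighbours. Massam and Wang [9] showed that the conditional and relaxed marginal likelihoods on this window give the same estimate.

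### 2.3 Estimation from low-order marginals

The following definition covers both approaches and the range between them.

**Definition 1.** An *estimator of order $k$* is given the graph and a clique of interest. It repeatedly chooses a window of at most $k$ nodes, possibly adaptively and at random, and observes that window in a fresh sample from the model.

We call a marginal table *$\tau$-accurate* if each entry is within $\tau$ of the truth. An algorithm that succeeds on every collection of $\tau$-accurate tables of order $k$ gives an estimator of order $k$, with overhead polynomial in $M^k$ and $1/\tau$.

Jayakumar *et al.* [3] learn the couplings of an Ising model of width $\gamma$ to accuracy $\epsilon$ from statistics of order $O(\gamma+\log(1/\epsilon))$. For fixed $\gamma$ and $\epsilon$, their algorithm takes polynomial time and tolerates an error $\tau$ that does not depend on $M$. They ask for the lowest order that permits tractable learning, and note that the range between $2$ and $O(\gamma)$ is open.

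## 3 Contributions of this paper

The algorithms above show that certain windows suffice, but do not show that they are needed. The hardness results concern only the sufficient statistics. We bring the two sides together for pairwise models with $\Delta\ge4$.

- At order $\lceil\Delta/2\rceil+2$, any one parameter can be estimated to accuracy $\epsilon$ from $O(\epsilon^{-2})$ observations, in time independent of $M$ (Corollary 5).
- At order $2\lfloor\Delta/4\rfloor+1$, estimating one bounded Ising coupling to within $1/10$ requires $M^{\Omega(1/\Delta)}$ observations. It cannot be done in polynomial time unless $\mathrm{NP}=\mathrm{RP}$ (Corollary 14).

These orders are consecutive when four divides $\Delta$, and at most two orders lie between them otherwise. In terms of width, we show that order $\Omega(\gamma)$ is necessary in both senses, which matches [3] (Corollary 15).

Several ingredients are borrowed. Our estimating equation is an instance of the bridge sampling identity of Meng and Wong [10], with the bridge chosen to split the blanket. The iteration is analysed in the manner of GLM-tron [11]. The lower bounds store bits in the phases of a spin system, as Sly does [12], and build high-order interactions from hidden spins, as Younes does [13]. They also use the private circuits of Ishai, Sahai and Wagner [14]. Hiding an NP witness from local views of a secret-shared computation is familiar from zero-knowledge proofs [15].

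## 4 Split LAP argument

In this section the cliques are arbitrary, and constants depend only on $\Delta$, $K$ and $\beta$. Let $\mathcal C_j$ be the set of cliques containing node $j$.

**Definition 2 (Split LAP condition).** A family of windows satisfies the *Split LAP Condition at $j$* if $\mathcal C_j$ can be partitioned into $\mathcal C^1$ and $\mathcal C^2$ with the following property. Writing $\mathcal A^i$ for the union of the cliques in $\mathcal C^i$, each of the sets $\mathcal A^1\cup q$ and $\mathcal A^2\cup q$, for $q\in\mathcal C_j$, is contained in some window.

Taking $\mathcal C^2$ empty gives the window used by conditional LAP.

Fix such a partition and a value $a\ne0$ of $x_j$. For each $q\in\mathcal C_j$ and each assignment $y$ of non-zero values to $q\setminus\{j\}$, put

$$
f_{q,y}(x)=\mathbf 1[x_{q\setminus\{j\}}=y],\qquad w^*_{q,y}=\theta_q(a,y).
$$

As $a$ varies, the vectors $w^*$ list all parameters of the cliques at $j$. Normalisation gives

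$$
p(a,x_{-j})=p(0,x_{-j})\,e^{\langle w^*,f(x)\rangle}. \tag{1}
$$

For a candidate $w$, write $\langle w,f\rangle=H^1_w+H^2_w$, where $H^i_w$ collects the terms from $\mathcal C^i$. Define

$$
F(w)=\mathbb E\big[\mathbf 1[x_j=0]\,e^{H_w^1}f\big]-\mathbb E\big[\mathbf 1[x_j=a]\,e^{-H_w^2}f\big].
$$

Coordinate $(q,y)$ of the first term depends only on the marginal over $\mathcal A^1\cup q$. In the second term it depends only on the marginal over $\mathcal A^2\cup q$.

**Proposition 3.** *There are constants $0<\kappa\le L$ such that, whenever $\|w\|_\infty\le\beta$,*

$$
\langle F(w),w-w^*\rangle\ge\kappa\|w-w^*\|_2^2,\qquad \|F(w)\|_2\le L\|w-w^*\|_2. \tag{2}
$$

*Proof.* Applying Equation 1 to the second term of $F$ gives

$$
F(w)=\mathbb E\Big[\mathbf 1[x_j=0]\,e^{-H_w^2}\big(e^{\langle w,f\rangle}-e^{\langle w^*,f\rangle}\big)f\Big].
$$

All exponents are bounded by a constant. The mean value theorem therefore gives the second inequality, and also

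$$
\langle F(w),w-w^*\rangle\ge c\,\mathbb E\big[\mathbf 1[x_j=0]\,\langle w-w^*,f\rangle^2\big]
$$

for a constant $c>0$.

Every single-site conditional probability is bounded below by a positive constant. The same is then true of the probability of each configuration of $j$ and its neighbours.

The coordinates of $f$ are linearly independent functions of the neighbours. Indeed, given a non-zero linear combination, choose a non-zero coefficient $(q,y)$ with $q$ minimal, and evaluate at $y$ padded with zeros. Since there are finitely many possible clique systems at $j$, the first inequality follows with a uniform $\kappa$. ∎

**Theorem 4 (Split LAP argument).** *Suppose the windows satisfy the Split LAP Condition at $j$, and let $0<\tau\le1/2$. From any $\tau$-accurate tables over the sets $\mathcal A^i\cup q$, all parameters of the cliques containing $j$ can be computed to accuracy $O(\tau)$ in $O(\log(1/\tau))$ iterations of constant cost.*

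*Proof.* Let $\hat F$ be $F$ evaluated on the given tables. After increasing $L$, we have $\|\hat F(w)-F(w)\|_2\le L\tau$ on the box $\|w\|_\infty\le\beta$. Let $\Pi$ be the projection onto this box, and iterate

$$
w_0=0,\qquad w_{t+1}=\Pi\big(w_t-\kappa L^{-2}\hat F(w_t)\big).
$$

By Equation 2,

$$
\|w-\kappa L^{-2}F(w)-w^*\|_2^2\le(1-\kappa^2/L^2)\|w-w^*\|_2^2.
$$

Projection does not increase the distance to $w^*$, so

$$
\|w_{t+1}-w^*\|_2\le\Big(1-\frac{\kappa^2}{2L^2}\Big)\|w_t-w^*\|_2+\frac{\kappa\tau}{L}.
$$

The error is thus at most $2L\tau/\kappa$ plus a geometrically decreasing term. Repeat this for each $a\ne0$. ∎

The tables need not agree on their overlaps, and no consensus step is required.

### 4.1 Accuracy and cost in pairwise models

**Corollary 5.** *For pairwise models, an estimator of order $\lceil\Delta/2\rceil+2$ learns any given potential to accuracy $\epsilon$, with probability $1-\delta$, from $O(\epsilon^{-2}\log(2/\delta))$ observations. Running it in parallel at every node learns all potentials from $O(M)$ windows, each observed $O(\epsilon^{-2}\log(2M/\delta))$ times.*

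*Proof.* Divide the edges at $j$ as evenly as possible. Each $\mathcal A^i\cup q$ then contains $j$, at most $\lceil\Delta/2\rceil$ neighbours from $\mathcal A^i$, and at most one more node. Apply Hoeffding's inequality to each table entry, and then Theorem 4. ∎

**Remark 6.** The same order suffices in polynomial time when the graph is unknown. Let $f$ contain the features of all nodes other than $j$. For each candidate set of at most $\Delta$ neighbours, run the iteration on the corresponding coordinates. Keep the output with the smallest $\|\hat F(w)\|_\infty$, taken over all coordinates. The true set makes this quantity $O(\tau)$. The first inequality of Equation 2 holds for every candidate, since $w-w^*$ involves at most $2\Delta$ nodes. The selected output therefore has error $O(\tau)$.

## 5 Smaller windows do not suffice

We first construct two small distributions that have the same low-order marginals and opposite couplings on one edge. Each contains a high-order factor on its boundary. We then replace that factor by a large Ising model, in such a way that small windows gain no further information.

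Fix integers $0\le m<r$ with $r-m$ odd, and put

$$
D=2r+1,\qquad \Delta=D+1,\qquad k=r-m+2.
$$

The main case is $m=0$, where $k=\Delta/2+1$. Fix $\lambda\ge1$ such that $e^\lambda$ is an integer and

$$
\prod_{i=m+1}^{r}\frac{2i+y}{|2i-y|}\le\tfrac12e^{2\lambda y}\qquad\text{for }y=1,3,\dots,D. \tag{3}
$$

Explicit choices are given in Section 5.5. Constants in $O(\cdot)$ may now depend on $r$ and $\lambda$, while $C$, $C_0$ and $C_1$ are absolute. We put $\varepsilon=\operatorname{artanh}(1/10)>1/10$.

### 5.1 Two cores with the same marginals

The *core* consists of spins $\sigma$, $\sigma'$ and $s=(s_1,\dots,s_{2D})$. Write $y=s_1+\dots+s_D$ and $y'=s_{D+1}+\dots+s_{2D}$. For $\vartheta\in\mathbb R$ and a positive function $W$, define

$$
P_{\vartheta,W}(\sigma,\sigma',s)\propto\exp(\vartheta\sigma\sigma'+\lambda\sigma y+\lambda\sigma'y')\,W(s). \tag{4}
$$

**Proposition 7.** *There are positive integer-valued functions $W_+$ and $W_-$ such that $P_+=P_{\varepsilon,W_+}$ and $P_-=P_{-\varepsilon,W_-}$ give the same expectation to every polynomial of degree at most $k$.*

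*Proof.* The product $s_1\cdots s_D$ is a function of $y$, so we may define

$$
\phi(y)=\pm\,s_1\cdots s_D\prod_{i=1}^r(y+2i)\prod_{i=1}^m(y-2i).
$$

Along $y=-1,-3,\dots,-D$, both $s_1\cdots s_D$ and $\prod_i(y+2i)$ alternate in sign, while the last product has constant sign. Choose the overall sign so that $\phi(y)>0$ for $y<0$. As a multilinear polynomial in $s$, each of $\phi(y)$ and $\phi(-y)$ contains only monomials of degree at least $D-r-m=k-1$.

Define an even function $g_0$ and an odd function $g_1$ by

$$
g_0(y)=e^{\lambda y}\phi(-y)+e^{-\lambda y}\phi(y),\qquad
g_1(y)=e^{\lambda y}\phi(-y)-e^{-\lambda y}\phi(y).
$$

For $y>0$, the ratio $|\phi(y)|/\phi(-y)$ is the left side of Equation 3. The first term in $g_0$ is therefore positive and at least twice the absolute value of the second. Hence $g_0>0$ and $|g_1|\le3g_0$ everywhere, and the functions

$$
W_\pm(s)=g_0(y)g_0(y')\mp\tfrac1{10}g_1(y)g_1(y')
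$$

are positive. They are rational, so a common rescaling makes them integers.

For a monomial $\psi$ in $(\sigma,s_1,\dots,s_D)$, let

$$
\langle\psi\rangle_0=\sum\sigma g_0(y)e^{\lambda\sigma y}\psi,\qquad
\langle\psi\rangle_1=\sum g_1(y)e^{\lambda\sigma y}\psi,
$$

with sums over these $D+1$ spins. From the definitions,

$$
\langle\psi\rangle_0-\langle\psi\rangle_1=2\sum\sigma\,\phi(\sigma y)\,\psi.
$$

This vanishes if $\psi$ contains fewer than $k-1$ of the $s_i$. It also vanishes if $\psi$ has even degree, by flipping all spins. Since $k-1$ is even, $\langle\psi\rangle_0=\langle\psi\rangle_1$ whenever $\deg\psi\le k-1$. Flipping all spins also gives $\langle1\rangle_0=\langle1\rangle_1=0$.

Now write $e^{\pm\varepsilon\sigma\sigma'}=\cosh(\varepsilon)(1\pm\sigma\sigma'/10)$. Let $\psi$ and $\psi'$ be monomials on the two sides of the core, of total degree at most $k$. The sums of $\psi\psi'$ against the two unnormalised measures differ by a constant multiple of

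$$
\langle\psi\rangle_0\langle\psi'\rangle_0-\langle\psi\rangle_1\langle\psi'\rangle_1.
$$

If either monomial is constant, both products vanish. Otherwise both degrees are at most $k-1$, and the products are equal. The case $\psi=\psi'=1$ shows that the normalising constants agree as well. ∎

### 5.2 Realising the boundary factor

We first allow hard constraints, and then remove them.

**Definition 8 (Screen).** A *screen* is a set $\mathcal Z$ of spins, including $s_1,\dots,s_{2D}$, together with:

- *gates*, which are constraints $z=1$, $z'=z$, $z'=-z$ or $z''=z\wedge z'$, with $+1$ read as true;
- *soft terms* $hz$ or $Jzz'$, with coefficients in $[-1,1]$;
- disjoint subsets $\mathcal Z_1,\dots,\mathcal Z_{2D}$ of $\mathcal Z$, called *branches*.

Each spin occurs in at most three gates or terms. The spin $s_j$ occurs only in a gate $s_j=\bar s_j$, and both of these spins lie in $\mathcal Z_j$.

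The *weight* $W(s)$ is the sum of $\exp(\text{sum of soft terms})$ over the extensions of $s$ that satisfy the gates. We require it to be positive. For $B\subseteq\mathcal Z$, let $N[B]$ consist of $B$ and all spins that share a gate or term with a spin of $B$. The screen is *private* if, whenever $|B|\le k$, the conditional law of $z_{N[B]}$ given $s$ depends only on those $s_j$ whose branches meet $B$.

Using a screen in place of $W$ in Equation 4 gives the *logical model*. Its marginal on the core is $P_{\vartheta,W}$. We will store each spin of the screen in a large ferromagnet.

**Lemma 9.** *Let $b\ge C$ and $R,\ell\ge2$. A* block *is the zero-field Ising model with all couplings equal to $b$ on the grid $\{0,\dots,10\ell(R+1)\}\times\{0,\dots,10\ell\}$. Its* ports *are the nodes $(10\ell i,0)$ for $1\le i\le R$. For some $\rho\ge1-Ce^{-2b}$, the law of the ports is within total variation $CR\ell^2e^{-\ell}$ of the following ideal law: draw a fair sign $z$, and then draw independent ports with mean $\rho z$.*

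*Proof.* By the Edwards–Sokal coupling, the spins can be generated by deleting a random set of edges and giving each remaining component an independent fair sign. By planar duality, the deleted set has the following description [16, Sections 1.4 and 6.1]. Put $p^*=2/(e^{2b}+1)$. Draw an Ising configuration on the faces, with coupling $-\frac12\log(1-p^*)$ and the outer face fixed to $+1$. Then delete each edge whose two faces agree, independently with probability $p^*$. In particular, any $t$ given edges are all deleted with probability at most $(p^*)^t$.

Consider a minimal cut with $t\le\ell$ edges. Some row and some column avoid it, and these lie on the same side. Every row or column meeting the other side contains an edge of the cut. That other side is connected, so it has diameter less than $t$. Call a port *isolated* if it lies on this small side of a deleted minimal cut with at most $\ell$ edges.

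Minimal cuts are cycles of the dual graph, whose inner faces have degree four. Hence at most $C_1^t$ minimal cuts of size $t$ contain a given edge or isolate a given port. For large $b$, a union bound shows that a port is isolated with probability at most $Ce^{-2b}$. It also shows that, except with probability $O(R\ell^2e^{-\ell})$, no deleted minimal cut has more than $\ell$ edges. In that case all non-isolated ports lie in one component, because two different components are separated by a deleted minimal cut. An isolated port shares its component with no other port.

It remains to show that the isolation events are nearly independent. Each is determined by the faces and deletion coins within distance $\ell+1$ of its port. For large $b$, the total influence on an inner face from its neighbours is at most $1/e$. By Dobrushin's comparison theorem [17, Chapter 8], changing the faces beyond distance $3\ell$ then changes the law of those within distance $\ell+1$ by $O(\ell^2e^{-\ell})$. These neighbourhoods are disjoint translates of each other. Thus, conditionally on the status of the other ports, each port is non-isolated with probability $\rho+O(\ell^2e^{-\ell})$, where $\rho$ is the unconditional probability for the first port. Coupling the ports one at a time gives the result, and all the implied constants are absolute. ∎

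We now turn a logical model with $|\vartheta|\le1$ into an Ising model. Let $n\ge|\mathcal Z|$ be large.

First replace each gate by $\Lambda$ times a quadratic penalty that is zero when the gate holds and at least one otherwise. We use $(1-z)/2$, $(1\mp zz')/2$ and, in $0/1$ variables, $a_1a_2-2a_3(a_1+a_2)+3a_3$ for $a_3=a_1\wedge a_2$. Take $\Lambda$ to be a large constant times $n$. Break the exponent, apart from $\vartheta\sigma\sigma'$, into $O(n^2)$ *pieces*, each a field or a coupling of magnitude at most $\lambda$. Each soft term, and each coupling $\lambda\sigma s_j$ or $\lambda\sigma's_j$, is a single piece.

Next replace every spin of $\mathcal Z$ by a block with $b=\lambda+C_0$, $R=O(n^2)$ and $\ell=n^3$. Keep $\sigma$ and $\sigma'$ as single nodes $u$ and $v$, joined with coupling $\vartheta$. Realise each piece on ports not used by any other piece:

- For $Jzz'$, join a port of each block with coupling $J'$, where $\tanh J=\rho^2\tanh J'$.
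- For $hz$, give a port the field $h'$, where $\tanh h=\rho\tanh h'$.
- For $\lambda\sigma s_j$, join $u$ to a port with coupling $J'$, where $\tanh\lambda=\rho\tanh J'$. Treat $v$ in the same way.

Since $1-\tanh\lambda/\tanh(\lambda+1)\ge e^{-2\lambda}/3$, a large absolute $C_0$ ensures that these equations have solutions with $|J'|,|h'|\le\lambda+1$. The model has $O(n^9)$ nodes. Its graph does not depend on $\vartheta$ or on the soft coefficients. The nodes $u$ and $v$ have degree $\Delta$, and all others have degree at most four. The model therefore lies in the class

$$
\mathcal I=\left\{\begin{array}{c}\text{Ising models of degree at most }\Delta,\text{ with couplings and fields}\\ \text{bounded by }\lambda+C_0\text{ and width at most }\max\{\Delta(\lambda+1),\,4(\lambda+C_0)\}\end{array}\right\}.
$$

We compare it with the following *ideal sampler*.

1. Draw $(\sigma,\sigma',z)$ from the logical model, and set $x_u=\sigma$ and $x_v=\sigma'$.
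2. Draw the ports independently across pieces. The ports $\xi,\xi'$ of a piece $Jzz'$ have law proportional to $(1+\rho z\xi)(1+\rho z'\xi')e^{J'\xi\xi'}$. Every other port has law proportional to $(1+\rho z\xi)e^{H\xi}$, where $H$ is $h'$, $J'\sigma$, $J'\sigma'$ or $0$ as appropriate.
3. Fill in each block independently, conditionally on its ports.

**Proposition 10.** *The Ising model and the ideal sampler are within total variation $2^{-n}$.*

*Proof.* The law of $u$, $v$ and the ports is the product of the block laws and two fair signs, tilted by the exponential of a function of size $O(n^2)$. Replace each block law by the ideal law of Lemma 9. This changes the tilted law by at most $e^{O(n^2)}\,nR\ell^2e^{-\ell}=o(2^{-n})$.

After this replacement, summing out the ports of a piece $Jzz'$ leaves a factor proportional to $1+\rho^2\tanh(J')zz'$, and hence to $e^{Jzz'}$. The other pieces behave in the same way. The signs $(\sigma,\sigma',z)$ therefore follow the logical model with penalties in place of gates, and the remaining nodes follow steps 2 and 3.

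Finally, there are at most $2^{n+2}$ logical configurations, and the terms other than penalties have total size $O(n)$. Some gate fails with probability at most $e^{O(n)-\Lambda}$, which is $o(2^{-n})$ by the choice of $\Lambda$. ∎

**Proposition 11.** *Suppose the screen is private. Under the ideal sampler, the conditional law of any window of at most $k$ nodes, given the core, is a polynomial of degree at most $k$ in the core spins. The window consequently has the same law whether the core is drawn from $P_+$ or from $P_-$.*

*Proof.* It is enough to consider the conditional mean of $\prod_{i\in A}x_i$ for $|A|\le k$. Call a node of $A$ *lone* if it lies in the block of some $s_j$ and is the only node of $A$ in the blocks of branch $\mathcal Z_j$.

The block of $s_j$ shares pieces only with the block of $\bar s_j$ and with $u$ or $v$. A lone node is therefore independent of the rest of $A$, given the logical spins. Since $\bar s_j=s_j$, its mean is a function of $(\sigma,s_j)$ or of $(\sigma',s_j)$. No fields are involved, so this function is odd. An odd function of two spins is linear.

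Let $A'$ consist of the other nodes of $A$, and let $B$ be the set of spins whose blocks meet $A'$. Among the screen spins, steps 2 and 3 for $A'$ use only $z_{N[B]}$. By privacy, the mean of the product over $A'$, given the core, involves $s_j$ only if $A'$ has a node in branch $j$. Assign $s_j$ to such a node.

This mean involves $\sigma$ only if $u\in A'$, or if $s_j\in B$ for some $j\le D$. In the first case assign $\sigma$ to $u$. In the second case $A'$ has at least two nodes in branch $j$, so we can assign $\sigma$ to a second one. Treat $\sigma'$ in the same way.

The mean over $A'$ thus depends on at most $|A'|$ core spins, and the total degree is at most $|A|$. The last assertion follows from Proposition 7. ∎

### 5.3 The cost in observations

**Theorem 12.** *For all large $M$ there are two models in $\mathcal I$, on the same graph with $M$ nodes, such that $J_{uv}=\varepsilon$ in one and $J_{uv}=-\varepsilon$ in the other, and their marginals on every window of at most $k$ nodes are within total variation $M^{-1/(18\Delta)}$. An estimator of order $k$ that finds $J_{uv}$ to within $1/10$, with probability $2/3$ in both models, needs at least $\frac13M^{1/(18\Delta)}$ observations.*

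*Proof.* We produce $W_\pm$ from many weakly coupled spins. Expand

$$
\log W_\pm(s)=\text{const}+\sum_{S\ne\emptyset}c_S^\pm\prod_{j\in S}s_j.
$$

Choose $h\in(0,1)$ at which none of the first $2D$ derivatives of $\log\cosh$ vanishes. This is possible because $\log\cosh$ is analytic and is not a polynomial.

Fix $S$, a sign $\zeta$ and $\eta\ge0$. For every $\omega\in\{\pm1\}^S$ with $\prod_j\omega_j=\zeta$, introduce an auxiliary spin with field $h$ and coupling $\eta\omega_j$ to each $s_j$ with $j\in S$. Summing out these spins adds to the log-weight a constant plus $\zeta\,G_S(\eta)\prod_{j\in S}s_j$, where

$$
G_S(\eta)=\frac12\sum_{\omega\in\{\pm1\}^S}\Big(\prod_j\omega_j\Big)\log\cosh\Big(h+\eta\sum_j\omega_j\Big).
$$

As $\eta\to0$, we have $G_S(\eta)\sim2^{|S|-1}\eta^{|S|}(\log\cosh)^{(|S|)}(h)$. Use $T$ copies of this collection for each $S$. For large $T$, the intermediate value theorem gives $\zeta$ and $\eta=O(T^{-1/(2D)})$ with $T\zeta G_S(\eta)=c_S^\pm$.

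To obtain a screen, extend each $s_j$ and each auxiliary spin to a chain of copies joined by equality gates. Place at most one soft term on each copy, and none on $s_j$ itself. Let $\mathcal Z_j$ contain the chain of $s_j$ and the copies of auxiliary spins coupled to it. This gives two screens of size $O(T)$, with weights proportional to $W_+$ and $W_-$, that differ only in their weak couplings. Realise them with $\vartheta=\pm\varepsilon$ and $n=\Theta(T)$.

Setting all weak couplings to zero gives a third screen. It is private, because its auxiliary spins are independent of $s$.

Fix a window of at most $k$ nodes and condition on the core. In the ideal sampler, the window involves at most $k$ auxiliary spins and at most $k$ weak pieces. The auxiliary spins are independent given $s$. Setting the weak couplings to zero changes the law of each of them, and the port law of each weak piece, by $O(T^{-1/(2D)})$. Both conditional laws of the window are therefore within $O(T^{-1/(2D)})$ of the one given by the private screen.

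By Propositions 10 and 11, the two Ising marginals differ by $O(T^{-1/(2D)})$. Take $T=\Theta(M^{1/9})$ and pad with isolated nodes. Since $D<\Delta$, the stated bound holds for large $M$.

The transcripts of $N$ adaptive observations differ in total variation by at most $NM^{-1/(18\Delta)}$. An estimate within $1/10$ determines the sign of $J_{uv}$, so this distance must be at least $1/3$. ∎

### 5.4 The cost in computation

Theorem 12 leaves open the possibility that a larger polynomial number of observations makes the problem easy. The next result excludes this.

**Theorem 13.** *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time estimator of order $k$ finds a specified coupling to within $1/10$, with probability $2/3$, for every model in $\mathcal I$.*

*Proof.* Let $\Phi$ be a Boolean formula of size $\nu$ with $\#\Phi$ satisfying assignments. Build a circuit $\Gamma$ of AND and NOT gates, ending in an AND gate. Its inputs are $s$ and a *witness*, which consists of a flag, an assignment, $\nu$ padding bits and a non-negative integer $t$ of fixed bit length. It accepts in exactly two cases:

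- the flag, the assignment and the padding are all zero, and $t<W_-(s)$;
- the flag is one, the assignment satisfies $\Phi$, and $t<W_+(s)$.

The number of accepted witnesses is

$$
W(s)=W_-(s)+2^\nu\,\#\Phi\,W_+(s). \tag{5}
$$

We compile $\Gamma$ by the method of Ishai, Sahai and Wagner [14], and include the privacy argument in the form we need. Represent each wire by $6k+1$ bits, called shares, whose sum modulo two is its value. A NOT gate flips the first share. For an AND gate with input shares $(a_i)$ and $(b_i)$, take a fresh bit $r_{il}$ for each $i<l$, and compute

$$
r_{li}=r_{il}\oplus a_ib_l\oplus a_lb_i,\qquad c_i=a_ib_i\oplus\bigoplus_{l\ne i}r_{il}.
$$

Then $\bigoplus_i c_i=(\bigoplus_i a_i)(\bigoplus_i b_i)$, so the $c_i$ are shares of the output.

For each $j$, add a *checker* that computes the sum $\bar s_j$ of the shares of input $j$ and imposes $s_j=\bar s_j$. Add an output checker that forces the sum of the output shares to be one. Express all of this with the gates of Definition 8, copying wires where necessary, and let $\mathcal Z_j$ consist of the spins occurring in checker $j$. The free variables are the input shares and the fresh bits. Every accepted input has the same number of extensions, so this screen has weight proportional to Equation 5.

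We claim that the screen is private, and that $z_{N[B]}$ can be sampled in polynomial time from the relevant $s_j$, without knowing a witness.

For a set $I$ of share indices, let the *$I$-view* consist of all shares with index in $I$, together with all bits $r_{il}$ with $i\in I$. Every gate outside the checkers can be given one or two indices such that its wires are functions of the $I$-view whenever $I$ contains those indices. If $|B|\le k$, the gates meeting $B$ therefore yield a set $I$ with $|I|\le6k$. The vector $z_{N[B]}$ is determined by the $I$-view, the output shares, and the shares of those $s_j$ whose branches meet $B$.

Condition on $s$ and on an accepted witness. The inputs have independent uniform sharings, and the fresh bits are independent and uniform. Sample complete sharings of the $s_j$ whose branches meet $B$. For all other inputs, the shares in $I$ are uniform, because $I$ omits an index.

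Now process the AND gates in order. Given all earlier wires, the bits $r_{il}$ with $i\in I$ and $l\notin I$, and those with $i<l$ both in $I$, are independent and uniform. Indeed, each is a different fresh bit plus a quantity already determined. The rest of the $I$-view at this gate is computed from these bits and the earlier $I$-view.

At the last gate, flipping a fresh bit $r_{il}$ with $i,l\notin I$ flips $c_i$ and $c_l$ and leaves the $I$-view unchanged. The output shares outside $I$ are therefore uniform, subject to the total being one. This procedure uses neither the witness nor any other $s_j$, which proves the claim.

Realise the screen as an Ising model with $n\ge\nu$. Put $\vartheta=\varepsilon$ if $\Phi$ is satisfiable and $\vartheta=-\varepsilon$ otherwise. The graph can be built in polynomial time without knowing which case holds. By Equation 5, the logical core is within $O(2^{-\nu})$ of $P_+$ in the first case and has law $P_-$ in the second.

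Answer each window query as follows. Draw the core from $P_+$. Sample $z_{N[B]}$ by the claim, where $B$ is the set of spins whose blocks meet the window. Then run steps 2 and 3 of the ideal sampler on those blocks. By Propositions 10 and 11, the answer is within $O(2^{-\nu})$ of the true window law *in both cases*.

This simulation takes polynomial time. The ports of a block lie on its outer face. Conditioning on them amounts to merging them into one node and absorbing their signs into the adjacent couplings, which leaves a planar zero-field Ising model. Such models admit polynomial-time sampling and evaluation of the partition function [18]. The same method computes the correlation of two ports, which determines $\rho$ with exponentially small error by Lemma 9. Working with polynomially many bits adds only an exponentially small error.

A polynomial-time estimator run on these answers would thus find the sign of $\vartheta$ with probability $2/3-o(1)$, and so decide whether $\Phi$ is satisfiable. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. ∎

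### 5.5 Connection to degree and width

It remains to choose $r$, $m$ and $\lambda$.

**Corollary 14.** *Let $\Delta\ge4$, and consider Ising models of degree at most $\Delta$ with couplings and fields bounded by $\log\Delta+C_0$. An estimator of order $2\lfloor\Delta/4\rfloor+1$ that finds a specified coupling to within $1/10$, with probability $2/3$, needs $\Omega(M^{1/(18\Delta)})$ observations in the worst case. It cannot run in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* We may assume that four divides $\Delta$. Take $m=0$ and $r=\Delta/2-1$, so that $r$ is odd and $k=\Delta/2+1$. Put $Q(t)=\prod_{i=1}^r(t+2i)$. For odd $t$,

$$
\left|\frac{Q(t+2)}{Q(t)}\right|=\left|1+\frac{2r}{t+2}\right|\le D.
$$

Passing from $-y$ to $y$ takes $y$ such steps, so the left side of Equation 3 is at most $D^y$. Thus $\lambda=\log\Delta$ is admissible, and Theorems 12 and 13 apply. ∎

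**Corollary 15.** *For every sufficiently large $\gamma$, consider Ising models of width at most $\gamma$. An estimator of order at most $\gamma/20$ that finds a specified coupling to within $1/10$, with probability $2/3$, needs $M^{\Omega(1/\gamma)}$ observations in the worst case. It cannot run in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* Take $m$ odd and $r=2m$, so that $\Delta=4m+2$ and $k=m+2$. The product in Equation 3 has $m$ factors.

If $y\le m$, each factor is at most $1+2y/m$, and the product is at most $e^{2y}$. If $y>m$, each numerator is at most $9m$. The denominators are absolute values of distinct odd integers, so their product is at least $m!/2^m\ge(m/2e)^m$. The whole product is then at most $(18e)^m\le49^y$. In both cases $\lambda=\log10$ is admissible.

For large $m$, the models in $\mathcal I$ now have width at most $4\Delta$. Choose the largest odd $m$ with $4(4m+2)\le\gamma$. Then $k\ge\gamma/20$ for large $\gamma$, and Theorems 12 and 13 apply. ∎

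Together with the algorithm of [3], this shows that, for fixed accuracy at most $1/10$ and assuming $\mathrm{NP}\ne\mathrm{RP}$, the lowest order of statistics permitting tractable learning is $\Theta(\gamma)$.

## 6 Conclusion

Distributed estimation in pairwise MRFs requires windows of about half a Markov blanket. The Split LAP estimator attains this size at every temperature. Below it, dimension-free accuracy and polynomial-time computation fail together.

Two questions remain. The threshold is exact when four divides $\Delta$, and is determined only to within two for other degrees. Our lower bounds are also worst-case over graphs, so particular families may allow smaller windows, as trees do. A characterisation of the sufficient windows for each individual graph is open.
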